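# On the number of consequent elements needed for universal approximation by belief rule based systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belief rule based (BRB) systems are known to be universal approximators, but the known argument puts no bound on the number $N$ of consequent elements. In applications these elements are usually fixed first, and only the rule base is refined. We ask how many are then needed. We consider complete rules on a full grid over $M$ antecedent attributes, with bounded utilities and with error measured in the uniform norm. We show that $M+2$ suitably chosen consequent elements suffice for all continuous functions with values in a given bounded interval. If $N\le M$, the only possible limits under refinement are constants, however the belief degrees and weights are trained. The minimum is therefore $M+1$ or $M+2$, and we prove that it is 3 for one attribute and 4 for two. If neighbouring rules must have asymptotically equal consequents, the minimum is exactly $M+2$ for every $M$. It rises to exactly $2^M+1$ if the rule weights must also be equal.

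*Keywords:* Belief rule base; Evidential reasoning; Universal approximation; Consequent elements; Rule weights

## 1. Introduction

A belief rule based (BRB) system attaches to each rule a belief distribution over $N$ consequent elements, and combines the activated rules by the evidential reasoning (ER) approach [13,15]. Its inference patterns were analysed in [5]. Chen, Yang, Xu and Yang [4] gave a universal approximation theorem based on the Stone–Weierstrass theorem, and the same route was later taken for a variant of the model [1]. Work on the structure of BRB systems has concentrated on selecting attributes, referential values and rules [3,6,14].

The consequent elements play two different roles in [4]. In the proof, a sum or product of systems with $N_1$ and $N_2$ elements is represented with $N_1N_2$ elements, so $N$ is unbounded. In the examples $N$ is always five, and the accompanying discussion attributes arbitrary accuracy to a sufficiently large number of referential values. However, ER aggregation, like Dempster's rule [2], is not idempotent. Two identical rules can produce an output that differs from their common value, and this error does not shrink with the grid. Two questions arise.

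1. Can a fixed set of consequent elements support universal approximation, and how large must it be?
2. Does the answer depend on whether rule weights are adjustable?

For complete rules on a full grid, uniform approximation and bounded utilities, we show that $M+2$ elements suffice and that $M$ never do. In particular, no five consequent elements are universal for five attributes. The value $M+2$ is exact for $M\le2$. It is also exact for every $M$ when neighbouring rules have asymptotically equal consequents, and in that class equal rule weights raise the minimum to $2^M+1$. For unrestricted systems with $M\ge3$ we do not decide between $M+1$ and $M+2$.

The first question is analogous to that of the minimal width of a neural network [10]. We know of no earlier bound of this kind for BRB systems. The closest mathematical results concern linear dependences among product tensors [11] and among Hadamard products [8]. They apply when the weights can be varied independently. In a BRB system, $2^M$ activation weights are controlled by only $M$ inputs, and this is the main difficulty in the lower bound.

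Section 2 describes the model. Section 3 gives the construction, and Section 4 proves the lower bounds. Section 5 presents an example, and Section 6 discusses what remains open.

## 2. Description of belief rule based systems

### 2.1. Belief rule base

We use the numerical model of [4]. The input space $U\subset\mathbb R^M$ is a box. Attribute $i$ has referential values $A_{i,1}<\dots<A_{i,J_i}$, which include the end points of its range. They divide $U$ into *local regions*. The *mesh* is the largest distance between consecutive referential values.

There is exactly one rule for each grid point $A^k$. It has a rule weight $\theta_k>0$ and belief degrees $\beta_{n,k}\ge0$ with $\sum_{n=1}^N\beta_{n,k}=1$. The $n$th consequent element has utility $u_n$. The attribute weights $\delta_i>0$ are common to all rules and may or may not be normalised.

### 2.2. Inference using the ER approach

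Only the $2^M$ rules at the corners of a local region are activated in it. Label them by $v\in\{0,1\}^M$, and let $s\in[0,1]^M$ be the relative position of the input $x$ in the region. The activation weights sum to one and satisfy

$$w_v\ \propto\ \theta_v\prod_{i:\,v_i=1}s_i^{\delta_i}\prod_{i:\,v_i=0}(1-s_i)^{\delta_i}. \tag{1}$$

The output [4, Eqs. (14) and (15)] is

$$f(x)=\frac{\sum_n u_n\chi_n(w)}{\sum_n\chi_n(w)},\qquad \chi_n(w)=\prod_v(1-w_v+w_v\beta_{n,v})-\prod_v(1-w_v). \tag{2}$$

For a set $S$ of rules, put $p_S=\prod_{v\in S}w_v\prod_{v\notin S}(1-w_v)$. This is the probability of obtaining $S$ when each rule $v$ is selected independently with probability $w_v$. Expanding (2) gives, for every $c\in\mathbb R^N$,

$$\sum_n c_n\chi_n(w)=\sum_{S\ne\emptyset}p_S\,m_S,\qquad m_S=\sum_n c_n\prod_{v\in S}\beta_{n,v}. \tag{3}$$

Since $\prod_{v'\ne v}(1-w_{v'})\ge1-\sum_{v'\neq v}w_{v'}=w_v$, taking all $c_n=1$ yields

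$$2^{-M}\le\sum_v w_v^2\le\sum_n\chi_n(w)\le1. \tag{4}$$

In particular, $f$ is continuous.

We call a sequence of BRB systems *coherent* if the largest difference $|\beta_{n,k}-\beta_{n,k'}|$ between rules of a common local region tends to zero. We call it *sparse* if the $(M+2)$th largest activation weight tends to zero uniformly on $U$. That weight is taken to be zero if there are fewer than $M+2$ rules.

## 3. Universal approximation with $M+2$ consequent elements

**Theorem 1 (Universal approximation with fixed consequent elements).** *Let $N\ge M+2$. There are distinct utilities $u_1,\dots,u_N$, a Lipschitz map $b$ from $[0,1]$ to the belief distributions, and a constant $C$ with the following property.*

*Let $g:U\to[0,1]$ be continuous. Take any grid, any attribute weights and any $\Lambda\ge1$. For the rule at $A^k=(A_{1,j_1},\dots,A_{M,j_M})$, let $\pi(k)$ be the number of odd indices $j_i$, and set*

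$$\beta_{n,k}=b_n(g(A^k)),\qquad \theta_k=\Lambda^{\pi(k)^2-M^2}. \tag{5}$$

*If $\omega$ is the largest oscillation of $g$ on a local region, then*

$$\sup_U|f-g|\le C(\omega+\Lambda^{-2}).$$

*If $N\ge2^M+1$, the same belief degrees give $\sup_U|f-g|\le C\omega$ with arbitrary rule weights, including equal ones.*

The belief degrees are chosen to cancel the terms of (3) that involve fewer than $N$ rules. The rule weights suppress the terms that involve more than $M+1$ rules. They do this by concentrating activation on the simplices of the Union Jack triangulation [12]. The same effect of extreme weights is known for Bézier patches [7].

**Lemma 1.** *For each $N\ge3$ there are distinct utilities $u_n$ and a Lipschitz map $b$ from $[0,1]$ to the belief distributions such that*

$$\sum_n(u_n-y)\,b_n(y)^j=0\qquad(0\le y\le1,\ \ j=1,\dots,N-1). \tag{6}$$

**Proof.** Consider the $N$ equations

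$$\sum_n c_nb_n^j=0\quad(j=1,\dots,N-1),\qquad \sum_n b_n=1.$$

They hold at $c_n^0=(-1)^n\binom Nn$ and $b_n^0=2n/(N(N+1))$, because the $N$th difference of a polynomial of degree below $N$ vanishes.

At this point, the first $N-1$ rows of the Jacobian with respect to $b$ have entries $jc_n^0(b_n^0)^{j-1}$. They form a Vandermonde matrix with nonzero row and column factors, so they have rank $N-1$. They annihilate $b^0$, whereas the last row $(1,\dots,1)$ does not. The Jacobian is therefore invertible.

The implicit function theorem gives a smooth positive solution $\tilde b(c)$ for $c$ in a neighbourhood of $c^0$. Choose $c^1$ with distinct entries and $\eta>0$ such that $c^1-\eta y\mathbf 1$ lies in this neighbourhood for $0\le y\le1$. Then take $u=c^1/\eta$ and $b(y)=\tilde b(c^1-\eta y\mathbf 1)$. ∎

**Proof of Theorem 1.** Take $u$ and $b$ from Lemma 1. Fix $x$ and a local region containing it. Put $y=g(x)$ and $c_n=u_n-y$. By (2)–(4),

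$$|f(x)-y|\le2^M\sum_{S\ne\emptyset}p_S|m_S|.$$

By (6) and the Lipschitz property, $|m_S|\le C_1\omega$ whenever $|S|\le N-1$. Also $|m_S|\le C_2$ for all $S$. Both constants depend only on $u$ and $b$. If $N\ge2^M+1$, the first bound covers every $S$, which proves the last assertion.

For the weights (5), relabel each rule of the region by the set $Q\subseteq\{1,\dots,M\}$ of attributes at which its index is odd. Each set occurs once. Suppose that neither of $Q,Q'$ contains the other. The product of the matching factors in (1) is the same for the pair $Q,Q'$ as for the pair $Q\cup Q',Q\cap Q'$. Moreover,

$$|Q\cup Q'|^2+|Q\cap Q'|^2-|Q|^2-|Q'|^2=2\,|Q\setminus Q'|\,|Q'\setminus Q|\ge2.$$

Hence

$$w_Qw_{Q'}\le\Lambda^{-2}w_{Q\cup Q'}w_{Q\cap Q'}\le\Lambda^{-2}. \tag{7}$$

A chain of subsets has at most $M+1$ members, so every $S$ with $|S|\ge M+2$ contains such a pair. The union bound gives $\sum_{|S|\ge M+2}p_S\le4^M\Lambda^{-2}$. Thus

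$$|f(x)-y|\le2^M\big(C_1\omega+C_24^M\Lambda^{-2}\big).\qquad∎$$

**Remark 1.** As the mesh tends to zero and $\Lambda\to\infty$, these systems converge uniformly to $g$. The sequence is coherent because $b\circ g$ is uniformly continuous, and it is sparse by (7). An affine change of utilities replaces $[0,1]$ by any other bounded interval.

## 4. Limits of BRB systems with fewer consequent elements

**Theorem 2 (Rigidity under refinement).** *Let $f_1,f_2,\dots$ be BRB systems with $M$ attributes and $N$ consequent elements. Suppose that their utilities are uniformly bounded, their meshes tend to zero, and $f_l\to g$ uniformly. Then $g$ is constant in each of the following cases:*

*(a) $N\le M$;*

*(b) $N\le M+1$, and either $M\le2$ or the sequence is sparse;*

*(c) $N\le M+1$, and the sequence is coherent;*

*(d) $N\le2^M$, the sequence is coherent, and each system has equal rule weights.*

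Subject to these conditions, all parameters may vary with $l$. We first extract from the shrinking local regions a set of rules whose output is exactly $g(x)$. We then show that this forces $g(x)$ to be an average of some of the utilities.

### 4.1. Balanced sets of rules

Fix $c\in\mathbb R^N$. Let $V\subseteq\{0,1\}^M$ be a nonempty set of rules, with weights $\theta_v>0$ and belief degrees $\beta_{n,v}$. Define $\chi_n$ by (2), with products over $V$. We use the following terms.

- A vector $(w_v)_{v\in V}$ is *admissible* if $w_v=\theta_ve^{\ell(v)}$ for some affine function $\ell$ on $\mathbb R^M$. Its entries need not sum to one.
- $V$ is *balanced* if $\sum_nc_n\chi_n(w)=0$ for every admissible $w$ with $\sum_vw_v=1$.
- A partition of $V$ into nonempty sets $V_0,\dots,V_d$ is a partition into *layers* if, for each $j$, some affine function $\varphi_j$ equals 0 on $V_0\cup\dots\cup V_{j-1}$ and 1 on $V_j$.
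- A set of rules *carries* the element $n$ if $\beta_{n,v}>0$ for one of its rules. We write $E(V)$ for the set of elements carried by $V$.

Adding a multiple of $\varphi_j$ to $\ell$ rescales the weights in $V_j$ and leaves the earlier layers unchanged.

**Lemma 2.** *Under the hypotheses of Theorem 2, suppose that the utilities converge to $u$. For $x\in U$ put $c_n=u_n-g(x)$. Then there is a balanced set $V$ with $M+1$ layers. In case (b), all its layers except possibly the last are singletons. In cases (c) and (d), its rules have a common belief distribution. In case (d), $|V|=2^M$.*

**Proof.** For each $l$, choose a local region containing $x$. On these regions $\sup|f_l-g(x)|\to0$. In the interior of a region, (1) reads

$$w_v\propto\theta_ve^{z\cdot v},\qquad z_i=\delta_i\log\frac{s_i}{1-s_i},$$

and $z$ ranges over all of $\mathbb R^M$. The set of these activation vectors is unchanged if $\theta_v$ is replaced by $\theta_ve^{\psi(v)}$ with $\psi$ affine.

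The cube has the layers

$$B_0=\{0\},\qquad B_j=\{v:v_j=1,\ v_i=0\text{ for }i>j\}\quad(1\le j\le M),$$

with $\varphi_0=1$ and $\varphi_j=v_j$. Rescaling them in turn, we may assume that $\max_{v\in B_j}\theta_v=1$ for every $j$ and $l$. Pass to a subsequence along which all $\theta_v$ and $\beta_{n,v}$ converge. Let $V$ consist of the rules with positive limiting weight. It meets every $B_j$, so it has $M+1$ layers.

For fixed $z$, the activation vectors converge to the corresponding normalised admissible vector on $V$, extended by zeros. Rules of weight zero do not affect $\chi_n$. By (2) and (4), we obtain $\sum_nc_n\chi_n=0$ in the limit. Thus $V$ is balanced.

The layers $B_0$ and $B_1$ are singletons, which settles case (b) for $M\le2$. Sparseness forces $|V|\le M+1$, so that all layers are singletons. Coherence makes the limiting distributions equal. Equal rule weights give $\theta_v=1$ for all $v$ after rescaling, so that $V$ is the whole cube. ∎

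**Lemma 3.** *Let $V$ be balanced.*

*(i) If $\psi$ is affine and $\max_V\psi=0$, then $\{v\in V:\psi(v)=0\}$ is balanced.*

*(ii) For every $v\in V$ we have $\sum_nc_n\beta_{n,v}=0$.*

*(iii) If $V$ is layered, the union of any $j\ge1$ of its layers contains a balanced set with $j$ layers, one inside each chosen layer and in the same order.*

**Proof.** For (i), normalise the admissible vector given by $\ell+\mu\psi$ and let $\mu\to\infty$.

For (ii), apply (i) to minus the Hamming distance from $v$, which is affine on the cube.

For (iii), take $\psi=\sum_i\mu_i\varphi_i$. Choose $\mu_0,\mu_1,\dots$ in turn so that the maximum of $\psi$ is 0 on each chosen layer and $-1$ on each other layer. Then apply (i). ∎

### 4.2. Elimination of consequent elements

Balance is an algebraic identity, so it can be tested at weights outside $[0,1]$. For a real vector $t$ with no entry equal to 1, put

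$$r_{n,v}(t_v)=\frac{1-(1-\beta_{n,v})t_v}{1-t_v}=1-\beta_{n,v}+\frac{\beta_{n,v}}{1-t_v},\qquad G_n(t)=\prod_vr_{n,v}(t_v). \tag{8}$$

Then

$$\chi_n(t)=(G_n(t)-1)\prod_v(1-t_v). \tag{9}$$

We wish to make every $G_n$ small by using one layer for each element. A zero for one element may coincide with a pole for another, so the zeros must be approached at different speeds. The speeds are assigned by adapting the Halmos–Vaughan proof of Hall's marriage theorem [9].

**Lemma 4 (Elimination lemma).** *Let $V$ have $d\ge1$ layers and carry exactly $d$ elements. Suppose that any $j$ layers together carry at least $j$ elements, and that all $\beta_{n,v}<1$. Then there are admissible vectors $t$, with no entry equal to 1, for which $\max_{n\in E(V)}|G_n(t)|$ is arbitrarily small.*

**Proof.** Let $q=|V|$, and let $\beta_*$ be the smallest positive belief degree. We take $\ell=\sum_j(\log\rho_j)\varphi_j$ and choose $\rho_0,\rho_1,\dots$ in this order. On $V_j$ we have $t_v=\rho_ja_v$, where the $a_v>0$ depend only on earlier choices. Write $G_{n,j}=\prod_{v\in V_j}r_{n,v}(t_v)$.

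*Step 1: one layer.* Let $P$ be a set of elements that meets $E(V_j)$, and let $0<\eta\le1$. We claim that $\rho_j$ can be chosen so that no $t_v$ in $V_j$ equals 1 and

$$\begin{aligned}
|G_{m,j}|&\le1&&\text{for all }m\in P,\\
|G_{n,j}|&\le\eta/\beta_*&&\text{for some }n\in P,\\
|G_{m,j}|&\le(9q/\eta)^q&&\text{for all }m.
\end{aligned}\tag{10}$$

We then say that the layer *protects* $P$ and *eliminates* $n$.

Let $\rho^*$ be the maximum of $1/((1-\beta_{m,v})a_v)$ over $m\in P$ and $v\in V_j$ with $\beta_{m,v}>0$. Suppose it is attained at $(n,v^*)$. We take $\rho_j=\rho^*(1+\xi)$ with $0\le\xi\le\eta$.

Call $\xi$ bad for $v$ if $|t_v-1|<\eta/(8q)$. If such a $\xi$ exists, then $\rho^*a_v>1/4$, and the bad values for $v$ lie in an interval of length less than $\eta/q$. We can therefore choose a $\xi$ that is bad for no $v$. The third bound in (10) now follows from (8).

If $m\in P$ and $\beta_{m,v}>0$, then $(1-\beta_{m,v})t_v\ge1$, so $0\le r_{m,v}<1$. If $\beta_{m,v}=0$, then $r_{m,v}=1$. This proves the first bound. Finally, $r_{n,v^*}=\xi/(t_{v^*}-1)\le\eta/\beta_*$, which proves the second.

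*Step 2: assigning levels.* Fix $0<\varepsilon<1$. Put $\eta_{d+1}=\varepsilon$ and $\eta_\lambda=\eta_{\lambda+1}^{dq+1}$ for $\lambda=d,\dots,1$. Each layer will receive a different *level* $\lambda\in\{1,\dots,d\}$ and will be treated with $\eta=\eta_\lambda$.

We maintain an ordered list of groups $(L,P,I)$. The sets $L$ partition the untreated layers, the sets $P$ partition the elements of $E(V)$ not yet eliminated, and the sets $I$ partition the unused levels. The following conditions hold throughout.

- **(A)** In each group $|L|=|P|=|I|$, and every $L'\subseteq L$ carries at least $|L'|$ elements of $P$.
- **(B)** The layers of a group carry no element of a later group.
- **(C)** The levels of a group are smaller than those of every later group.

Initially there is one group.

Suppose that a nonempty proper subset $L'\subset L$ carries exactly $|L'|$ elements of $P$, forming a set $P'$. Replace the group by $(L',P',I')$ followed by $(L\setminus L',P\setminus P',I\setminus I')$, where $I'$ consists of the $|L'|$ smallest levels of $I$. Conditions (B) and (C) persist, and so does (A) for the first new group. For the second, apply the old condition (A) to $L'\cup L''$ with $L''\subseteq L\setminus L'$.

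Before treating each layer, split groups in this way for as long as possible. Let $(L,P,I)$ be the group that then contains the layer. Give the layer the level $\min I$, and apply Step 1 with this $P$, which is possible by (A). Remove the layer, its level and the eliminated element from the group, and discard the group if it becomes empty. Since no further split was possible, every nonempty subset $L'$ of the remaining layers of $L$ carried at least $|L'|+1$ elements of $P$. Thus (A) persists, whichever element was eliminated.

*Step 3: the final estimate.* Each element $m\in E(V)$ is eliminated once, say at level $\lambda$. We claim that a layer which carries $m$ but does not protect it has level greater than $\lambda$.

Suppose first that the layer is treated before $m$ is eliminated. By (B), $m$ then belongs to an earlier group. Groups are only ever subdivided, so the claim follows from (C).

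Suppose instead that the layer is treated after $m$ is eliminated. At the moment of elimination, the layer belongs to the group of $m$ or to a later group, again by (B). The level $\lambda$ is the smallest in all these groups, so the claim holds.

Every layer that protects $m$, or does not carry it, contributes a factor of modulus at most 1. Hence (10) gives

$$|G_m(t)|\le\frac{\eta_\lambda}{\beta_*}\Big(\frac{9q}{\eta_{\lambda+1}}\Big)^{dq}\le\frac{(9q)^{dq}}{\beta_*}\,\varepsilon.$$

Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### 4.3. The number of elements carried by a balanced set

**Lemma 5.** *Suppose that $\sum_{n\in T}c_n\ne0$ for every nonempty $T\subseteq\{1,\dots,N\}$. Let $V$ be balanced, with layers $V_0,\dots,V_d$.*

*(i) $|E(V)|\ge d+1$.*

*(ii) If $V_0,\dots,V_{d-1}$ are singletons, then $|E(V)|\ge d+2$.*

*(iii) If all rules of $V$ have the same belief distribution, then $|E(V)|\ge|V|+1$.*

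**Proof.** Put $E=E(V)$ and $\sigma=\sum_{n\in E}c_n\ne0$. All $c_n$ are nonzero, so by Lemma 3(ii) each rule carries at least two elements. Thus all $\beta_{n,v}<1$, and (i) and (ii) hold for $d=0$. We prove them for $d\ge1$ by induction.

Let $V'=V\setminus V_d$. Let $t$ be an admissible vector on $V'$, given by an affine function $\ell$. Assume that no entry of $t$ equals 1 and that some entry exceeds 1. Put $a_v=\theta_ve^{\ell(v)}$ for $v\in V_d$. For $\rho>0$, the vector

$$w(\rho)=\frac{(t,\rho a)}{\sum_{V'}t_v+\rho\sum_{V_d}a_v}$$

is admissible on $V$ and sums to one. The rational function $\rho\mapsto\sum_nc_n\chi_n(w(\rho))$ therefore vanishes identically. Evaluate it at the negative value of $\rho$ for which the denominator of $w(\rho)$ equals 1. Since $\chi_n=0$ for $n\notin E$, Eq. (9) gives

$$\sum_{n\in E}c_nh_nG_n(t)=\sigma,\qquad h_n=\prod_{v\in V_d}r_{n,v}(\rho a_v). \tag{11}$$

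Here $G_n(t)$ is the product over $V'$. Because $\rho a_v<0$, we have $0<h_n\le1$, with $h_n<1$ for $n\in E(V_d)$.

(i) Suppose that $|E|\le d$. By Lemma 3(iii) and induction, any $j$ layers of $V'$ carry at least $j$ elements. Hence $E(V')=E$ has exactly $d$ elements, and Lemma 4 applies to $V'$. It provides $t$ with all $|G_n(t)|$, $n\in E$, as small as we wish. Such a $t$ has an entry exceeding 1, since otherwise every $G_n(t)\ge1$. Eq. (11) now forces $\sigma=0$, a contradiction.

(ii) Suppose that $|E|\le d+1$. By Lemma 3(iii) and induction, any $j\ge1$ rules of $V'$ carry at least $j+1$ elements. In particular $|E|=d+1$.

Choose $n\in E(V_d)$. Any $j$ rules of $V'$ carry at least $j$ elements other than $n$. Hall's theorem [9] therefore gives a bijection $v\mapsto m(v)$ from $V'$ to $E\setminus\{n\}$ with $\beta_{m(v),v}>0$. Put $t_v=1/(1-\beta_{m(v),v})>1$. Every positive vector on $V'$ is admissible, because its layers are singletons. We have $G_m(t)=0$ for all $m\in E\setminus\{n\}$, so (11) becomes

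$$c_nh_nG_n(t)=\sigma. \tag{12}$$

By Lemma 3(iii), $V'$ is itself balanced. Its polynomial (3) thus vanishes on the whole probability simplex. All its coefficients $m_S$ are zero. Otherwise we could take a minimal nonempty $S$ with $m_S\ne0$, and the polynomial would be nonzero at the uniform distribution on $S$. The polynomial therefore vanishes at $t$, and (9) gives $c_nG_n(t)=\sigma$. As $h_n<1$ and $\sigma\ne0$, this contradicts (12).

(iii) The case $|V|=1$ was settled above. Otherwise let $b$ be the common distribution, and put $m_j=\sum_nc_nb_n^j$ and $o_v=w_v/(1-w_v)$. By (3),

$$\sum_{j=1}^{|V|}m_je_j(o)=0$$

for all normalised admissible $w$, where $e_j$ is the $j$th elementary symmetric polynomial.

Let $w$ concentrate on one rule $v_0$, as in the proof of Lemma 3(ii). For $1\le j<|V|$,

$$\frac{e_{j+1}(o)}{e_j(o)}\le\sum_{v\ne v_0}o_v\longrightarrow0.$$

The first nonzero term of the sum would dominate all later ones. Hence $m_1=\dots=m_{|V|}=0$.

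The polynomial $R(z)=1-\prod_{n\in E}(1-z/b_n)$ has degree $|E|$ and no constant term. If $|E|\le|V|$, it follows that $0=\sum_nc_nR(b_n)=\sigma$, a contradiction. ∎

**Remark 2.** When every layer is a singleton, Lemma 5(ii) can also be deduced from the splitting theorem of Lovitz and Petrov [11]. Gordon and Schulman [8] use Hall's theorem in a related setting. Lemma 4 is needed because a general layer contains many rules whose weights cannot be chosen separately.

**Proof of Theorem 2.** Pass to a subsequence along which the utilities converge to $u$. Fix $x\in U$, and take $c$ and $V$ from Lemma 2. Suppose that no nonempty subfamily of the $c_n$ sums to zero. Then Lemma 5 gives $N\ge M+1$ in case (a), $N\ge M+2$ in cases (b) and (c), and $N\ge2^M+1$ in case (d). Each of these contradicts the hypothesis. Hence

$$g(x)=\frac1{|T|}\sum_{n\in T}u_n$$

for some nonempty $T$. The continuous function $g$ thus takes finitely many values on the connected set $U$, and is constant. ∎

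### 4.4. The minimum number of consequent elements

It remains to remove the assumption on the mesh. Call a continuous function *rough* if, for each attribute, some segment crosses $U$ parallel to that axis and has no subinterval on which the function is monotone.

Rough functions are dense in $C(U)$. To see this, add to a polynomial a small nonzero multiple of $W(x_1+\dots+x_M)$, where $W$ is continuous and nowhere differentiable. The result is rough, because monotone functions are differentiable almost everywhere.

**Lemma 6.** *If BRB systems converge uniformly to a rough function $g$, their meshes tend to zero.*

**Proof.** Otherwise, along a subsequence, some fixed interval in the range of some attribute $i$ contains no referential value. Consider the part of the $i$th segment lying over this interval. By (1) and (2), each output is there a quotient of polynomials of degree at most $2^M$ in the increasing variable $(s_i/(1-s_i))^{\delta_i}$. Its derivative changes sign at most $2^{M+1}$ times.

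Divide the interval into $2^{M+1}+2$ parts. Since $g$ is rough, we can choose a pair of points in each part so that $g$ alternately rises and falls strictly across these pairs. Every sufficiently close approximant does the same. Its derivative then changes sign at least $2^{M+1}+1$ times, a contradiction. ∎

Call a list of utilities *universal* if every continuous $g:U\to[0,1]$ is a uniform limit of BRB systems with these utilities. Let $N^*(M)$ be the least length of a universal list.

**Corollary 1.**

*(1) For every $M$,*

$$M+1\le N^*(M)\le M+2.$$

*Moreover, $N^*(1)=3$ and $N^*(2)=4$.*

*(2) If the approximating sequences must be coherent, the least length is exactly $M+2$. The same holds if they must be sparse.*

*(3) If they must be coherent and have equal rule weights, the least length is exactly $2^M+1$.*

*(4) If $N\le M$, the outputs of all BRB systems with $N$ utilities in a given bounded interval form a nowhere dense subset of $C(U)$.*

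**Proof.** The upper bounds follow from Theorem 1 and Remark 1. A rough function is not constant, so by Lemma 6 and Theorem 2 it is not a limit in any of the cases (a)–(d). This gives the lower bounds. Part (4) follows because rough functions are dense. ∎

## 5. An illustrative example

Take $M=1$ and the utilities $\{-0.5,0,0.5,1,1.5\}$ used in the examples of [4]. Let the target be the constant $9/14$.

The customary initialisation divides belief between the two nearest elements. It assigns $5/7$ to the utility $0.5$ and $2/7$ to the utility $1$, so the output is exact at every rule point. However, each local region contains an input at which both activation weights equal $1/2$. There $\chi_n$ is proportional to $2\beta_n+\beta_n^2$, and

$$f=\frac{0.5\times95+1\times32}{127}=\frac{159}{254}.$$

The uniform error is thus at least $15/889\approx0.017$, for every grid and all weights.

Now keep only the three utilities $u=(-0.5,0.5,1.5)$. For $0\le\tau\le1$, put

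$$y=\frac{3\tau(1+\tau)}{2(1+\tau+\tau^2)},\qquad b(y)=\frac{a}{2(1+\tau+\tau^2)},\qquad a=\big(1-\tau,\ 1+2\tau,\ \tau(1+2\tau)\big).$$

The map $\tau\mapsto y$ has positive derivative and sends $[0,1]$ onto itself, so $b$ is Lipschitz. Direct expansion gives

$$\sum_n a_n=2(1+\tau+\tau^2),\qquad \sum_n u_na_n=3\tau(1+\tau),$$

and replacing $a_n$ by $a_n^2$ multiplies both sums by $1+2\tau^2$. Hence (6) holds with $N=3$. By the proof of Theorem 1, these three elements approximate every continuous function with values in $[0,1]$, even with equal rule weights.

For the target $9/14$ we have $\tau=1/2$ and $b=(1/7,4/7,2/7)$. With this distribution in every rule, the output is exactly $9/14$ at every input.

## 6. Conclusion and discussion

For complete rules on a full grid with bounded utilities, the number of consequent elements needed for uniform universal approximation is $M+1$ or $M+2$. Additional referential values and further training cannot compensate for having $M$ or fewer. Rule weights also have a structural role: among coherent sequences they reduce the minimum from $2^M+1$ to $M+2$.

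The following questions are not settled here.

1. For $M\ge3$, is $N^*(M)=M+2$? By Theorem 2, a construction with $M+1$ elements could be neither coherent nor sparse.
2. Does the lower bound persist if the utilities may grow without bound as the error decreases? Incomplete rules, hierarchical rule bases and mean squared error are also outside the present results.
3. How large is the unavoidable error when $N\le M$? The proof uses compactness and gives no numerical estimate. The constant and the spread of the utilities in Theorem 1 have not been optimised either.
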